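# A Sharp Threshold for Gap Functions of Strongly Monotone Vector Equilibrium Problems with Constraints in $\ell_q$

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Lagrange and Fenchel-Lagrange gap functions of Altangerel and Wanka rest on Slater's condition, which never holds for inequality constraints in $\ell_q$, $1\le q<\infty$. We determine when an arbitrarily small relaxation of the right-hand side can take its place. We consider strongly monotone convex problems in Hilbert spaces with $p$ objectives, continuous constraints and a bifunction that is Lipschitz on bounded sets. A suitable relaxation exists for all of them if and only if $p-1<r:=\max\{q,2\}$. For $p-1\ge r$ we construct a linearly constrained problem in which, for every feasible right-hand side, both mappings miss almost all solutions and detect a set of Hausdorff dimension at most $r$. The number $r$ is optimal. The same threshold governs strong Lagrange duality for strongly convex vector optimization.

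**Key words:** Conjugate duality; Vector equilibrium problems; Set-valued gap functions; Slater's condition; Hausdorff dimension

## 1 Introduction

Conjugate duality with weak suprema goes back to Tanino [16] and, for set-valued problems, to Song [15]. Altangerel and Wanka [1] used it to attach two set-valued mappings $\gamma_L$ and $\gamma_{FL}$ to a convex vector equilibrium problem with constraint $g(x)\in-D$. Their proofs that these are gap functions [1, Theorems 4.2 and 4.3] assume Slater's condition $0\in\operatorname{int}(g(y_0)+D)$. So does their strong Lagrange duality theorem [1, Theorem 3.2(ii)]. This excludes the positive cone of $\ell_q$, $1\le q<\infty$, whose interior is empty.

Later work has produced other regularity conditions. We refer to [4] for quasi-relative interiors in the scalar case, and to Dinh, Goberna, Long and López [7] and Dinh and Long [8] for vector problems. The paper [8] contains generalized interiority conditions and characterizations of strong duality. In [10] linear multipliers are replaced by convex processes.

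For a continuous strongly convex scalar objective there is a way to avoid regularity conditions altogether. By the theorem of Brøndsted and Rockafellar [5], the value function is subdifferentiable on a dense subset of its domain. Hence a multiplier exists after an arbitrarily small change of the right-hand side. For $\gamma_L$ to be a gap function, however, one right-hand side must provide multipliers at *all* solutions, and with $p$ objectives these form a family with $p-1$ parameters.

We determine how far this is possible for constraints $g(x)\le u$ in $\ell_q$. We work with convex, strongly monotone problems in Hilbert spaces, under assumptions (A1)–(A3) below. Put $r=\max\{q,2\}$.

- If $p-1<r$, then $\gamma_L$ and $\gamma_{FL}$ become gap functions after an arbitrarily small relaxation of $u$.
- If $p-1\ge r$, such a relaxation still makes them detect the solutions for a set of scalarizing weights of Hausdorff dimension $r$.
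- If $p-1\ge r$, there is a linearly constrained problem in which, for *every* feasible $u$, the detected weights form a null set of dimension at most $r$.

Thus in $\ell_2$ Slater's condition can be traded for a small perturbation with two objectives but not with three, and in $\ell_3$ with three but not with four. The results hold for every closed pointed convex ordering cone with interior. We are not aware of an earlier threshold of this kind.

Several tools are classical. We use chaining under polynomial entropy bounds (cf. Pisier [14]), a random sign argument from the Nikishin–Maurey factorization theory (cf. [13]), the failure of the limiting Sobolev embedding, and the regularization of Lasry and Lions [11].

Section 2 describes the zeros of the two mappings by multipliers. Section 3 contains the results on systems of inequalities, including the main construction. They are applied to gap functions in Section 4 and to strong duality in Section 5.

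## 2 Mathematical preliminaries

Let $Y$ be a real normed space of finite dimension $p\ge1$, ordered by a closed pointed convex cone $C$, and fix $e\in\operatorname{int}C$. We write $y\le y'$ for $y'-y\in C$ and $y<y'$ for $y'-y\in\operatorname{int}C$. The set of *weights*
$$\Delta=\{\lambda\in Y^*\mid \lambda\ge0\text{ on }C,\ \lambda(e)=1\}$$
is compact and convex, of dimension $d:=p-1$.

The symbols WSup, WInf and WMax have the meaning given in [16], [1]. Thus $y\in\operatorname{WSup}S$ if no element of $S$ is $>y$ and every $y'<y$ is $<$ some element of $S$. Moreover, $\operatorname{WInf}S=-\operatorname{WSup}(-S)$ and $\operatorname{WMax}S=S\cap\operatorname{WSup}S$.

Throughout, $1\le q<\infty$, $q'$ is the conjugate exponent, $D$ is the positive cone of $\ell_q$, and
$$r=\max\{q,2\}.$$
We denote Hausdorff dimension and measure by $\dim_H$ and $\mathcal H^\kappa$. The content $\mathcal H^\kappa_\infty(E)$ is the infimum of $\sum_j(\operatorname{diam}E_j)^\kappa$ over countable covers of $E$. It vanishes exactly when $\mathcal H^\kappa(E)$ does.

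Let $X$ be a real Hilbert space. We use the following assumptions.

**(A1)** $f:X\times X\to Y$ is Lipschitz on bounded sets, $f(x,x)=0$, and $f(x,\cdot)$ is $C$-convex for all $x$.

**(A2)** For some $\alpha>0$ and all $x,y$, one has $f(x,y)+f(y,x)\le-\alpha\|x-y\|^2e$.

**(A3)** $g:X\to\ell_q$ is continuous and its coordinates $g_i$ are convex.

Put $K_u=\{x\mid g(x)\le u\}$, and call $u\in\ell_q$ *feasible* if $K_u\ne\varnothing$. The problem is to find $x\in K_u$ with
$$(VEP_u)\qquad f(x,y)\not<0\quad\text{for all }y\in K_u.$$
For the constraint function $g-u$, the mappings of [1, Section 4] are
$$\gamma_L^u(x)=\bigcup_{\Lambda}\operatorname{WSup}\{\Lambda(v+g(y)-u)-f(x,y)\mid v\in D,\ y\in X\},$$
$$\gamma_{FL}^u(x)=\bigcup_{T,\Lambda}\operatorname{WSup}\{T(y-y')+\Lambda(v+g(y')-u)-f(x,y)\mid v\in D,\ y,y'\in X\},$$
where $T\in\mathcal L(X,Y)$ and $\Lambda\in\mathcal L(\ell_q,Y)$.

**Definition 2.1** (cf. [1]). *A set-valued mapping $\gamma$ on $K_u$ is a gap function for $(VEP_u)$ if none of its values contains an element $<0$, and $0\in\gamma(x)$ holds exactly at the solutions of $(VEP_u)$.*

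For $x\in K_u$, each set in braces above contains $0$: take $y=y'=x$ and $v=u-g(x)$. So the sign condition always holds. Also, $0$ is weakly supremal for such a set if and only if the set misses $\operatorname{int}C$.

The next two propositions use standard scalarization arguments (cf. [12] for variational inequalities).

**Proposition 2.1** *Assume (A1) and (A3). For $x\in K_u$ the following are equivalent:*

*(i) $0\in\gamma_{FL}^u(x)$;*

*(ii) $0\in\gamma_L^u(x)$;*

*(iii) there are $\lambda\in\Delta$ and $0\le\mu\in\ell_{q'}$ with*
$$\lambda f(x,y)+\langle\mu,g(y)-u\rangle\ge0\quad\text{for all }y\in X.\tag{2.1}$$

*In this case $\langle\mu,g(x)-u\rangle=0$ and $x$ solves $(VEP_u)$.*

**Proof:** Restricting to $y=y'$ shows that (i) implies (ii).

Let $\Lambda$ witness (ii). The set
$$\{\Lambda v'-c\mid v'\ge g(y)-u\text{ and }c\ge f(x,y)\text{ for some }y\}$$
is convex and misses $\operatorname{int}C$. Hence some $\lambda\in\Delta$ is nonpositive on it. With $\mu=-\lambda\circ\Lambda$ this gives (2.1). Since any element of $D$ may be added to $v'$, we have $\mu\ge0$.

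Assume (iii). Taking $y=x$, and then $y\in K_u$, gives the last assertion. In particular $x$ minimizes the left side of (2.1). By the sum rule for continuous convex functions, there is $\tau\in X$ such that for all $y,y'$
$$\lambda f(x,y)\ge\langle\tau,y-x\rangle,\qquad\langle\mu,g(y')-u\rangle\ge-\langle\tau,y'-x\rangle.$$
For $T=\langle\tau,\cdot\rangle e$ and $\Lambda=-\langle\mu,\cdot\rangle e$, the functional $\lambda$ is nonpositive on the set in the definition of $\gamma_{FL}^u(x)$. This gives (i). □

**Proposition 2.2** *Assume (A1) and (A2), and let $K\subseteq X$ be nonempty, closed and convex.*

*(i) For each $\lambda\in\Delta$ there is exactly one $x=x_K(\lambda)\in K$ with $\lambda f(x,y)\ge0$ for all $y\in K$. The solution set of the vector equilibrium problem on $K$ is $x_K(\Delta)$.*

*(ii) For fixed $y_0$, the maps $x_K$ with $y_0\in K$ are uniformly bounded and uniformly Lipschitz.*

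*(iii) If closed convex sets $K^m$ decrease to $K$, then $x_{K^m}\to x_K$ uniformly on $\Delta$.*

**Proof:** (i) We use the following result of Blum and Oettli [3] (see also [6]). Let $F:K\times K\to\mathbb R$ be continuous and convex in its second argument, with $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$. Then for $\alpha>0$ some $x\in K$ satisfies $F(x,y)+\alpha\langle x,y-x\rangle\ge0$ for all $y\in K$.

The choice $F(x,y)=\lambda f(x,y)-\alpha\langle x,y-x\rangle$ gives existence, and (A2) gives uniqueness. The description of the solution set follows by separating the convex set $f(x,K)+C$ from $-\operatorname{int}C$.

(ii) Let $x=x_K(\lambda)$ and $x'=x_K(\lambda')$. The convex functions $\lambda f(y_0,\cdot)$ vanish at $y_0$ and have a common Lipschitz constant $L_0$ near it. Thus
$$\alpha\|x-y_0\|^2\le-\lambda f(y_0,x)\le L_0\|x-y_0\|.$$
This proves boundedness. With $L_1$ independent of $K$, we then have
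$$\alpha\|x-x'\|^2\le-\lambda f(x',x)\le(\lambda'-\lambda)f(x',x)\le L_1\|\lambda-\lambda'\|\,\|x-x'\|.$$

(iii) For $x^m=x_{K^m}(\lambda)$ we have $\alpha\|x^m-x\|^2\le-\lambda f(x,x^m)$. The sequence $(x^m)$ is bounded and its weak cluster points lie in $K$. The function $\lambda f(x,\cdot)$ is weakly lower semicontinuous and nonnegative on $K$. Hence $x^m\to x$, and the convergence is uniform by (ii). □

For feasible $u$ we write $x_u=x_{K_u}$ and define the set of *detected weights*
$$W_u=\{\lambda\in\Delta\mid0\in\gamma_L^u(x_u(\lambda))\}.$$
Under (A1)–(A3), each of $\gamma_L^u$ and $\gamma_{FL}^u$ is a gap function if and only if $W_u=\Delta$.

## 3 Systems of inequalities in $\ell_q$

### 3.1 Order bounds on thin sets

Let $N(S,\delta)$ be the least number of closed balls of radius $\delta$, centred in $S$, that cover $S$.

**Definition 3.1** *A subset $S$ of a normed space is $r$-thin if, for every $a>0$, one has $N(S,2^{-n})=O(2^{rn}n^{-a})$ as $n\to\infty$.*

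**Proposition 3.1** *If $d<r$, then $\Delta$ is $r$-thin. If $d\ge r$, then $\Delta$ contains an $r$-thin set of Hausdorff dimension $r$.*

**Proof:** The first claim follows from $N(\Delta,2^{-n})=O(2^{dn})$.

Let $d\ge r$. For large $n$ the increments of $\lfloor rn/d-\sqrt n\rfloor$ are $0$ or $1$. So there is $\mathcal N\subseteq\mathbb N$ with
$$\nu(n):=|\mathcal N\cap[1,n]|=rn/d-\sqrt n+O(1).$$
Consider the points $\sum_{n\in\mathcal N}2^{-n}\omega_n$ with $\omega_n\in\{0,1\}^d$. They are covered by $2^{d\nu(n)}$ dyadic cubes of side $2^{-n}$. Hence they form an $r$-thin set of dimension at most $r$.

Independent uniform choices of the $\omega_n$ define a probability measure on this set. It gives mass $O(2^{-d\nu(n)})$ to each ball of radius $2^{-n}$. By the mass distribution principle [9], the dimension equals $r$. An affine copy of the set lies in $\Delta$. □

**Proposition 3.2** *Assume (A3), and let $S\subseteq X$ be $r$-thin. Then there is $w\in\ell_q$ with $g(x)\le w$ for all $x\in S$.*

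**Proof:** The closure of $S$ is compact, so it suffices to bound $g$ on the part of $S$ near a given $x_0\in\operatorname{cl}S$. Choose $R,M>0$ such that $\|g(y)\|_q\le M$ whenever $\|y-x_0\|\le R$.

*Step 1.* Let $(v_j)$ be a sequence with $\sum_j\|v_j\|^r\le(R/3)^r$. We claim that $w_i=\sup_j(g_i(x_0+v_j))_+$ defines an element of $\ell_q$.

a. Let $q\ge2$. For $v_j\ne0$, convexity gives $g(x_0+v_j)\le g(x_0)+c_j$, where
$$c_j=\frac{\|v_j\|}{R}\Big(g\big(x_0+Rv_j/\|v_j\|\big)-g(x_0)\Big).$$
We have $\|c_j\|_q\le2M\|v_j\|/R$ and $r=q$. Therefore $\|\sup_j|c_j|\|_q^q\le\sum_j\|c_j\|_q^q<\infty$, and the claim follows.

b. Let $q<2$, so that $r=2$. Fix $m$ and put $\zeta=x_0+\sum_{j\le m}\varepsilon_jv_j$ with independent uniform signs $\varepsilon_j$. By Chebyshev's inequality, the event $\Omega_0=\{\|\zeta-x_0\|\le R\}$ has probability at least $8/9$.

Given $i$, let $j\le m$ maximize $g_i(x_0+v_j)$. Conditionally on $\varepsilon_j=1$, the vector $\zeta$ is symmetric about $x_0+v_j$. By convexity, $g_i(\zeta)\ge g_i(x_0+v_j)$ then holds with conditional probability at least $1/2$. So this inequality holds together with $\Omega_0$ with probability at least $1/4-1/9>1/8$. Summing over $i$ gives
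$$\sum_i\max_{j\le m}(g_i(x_0+v_j))_+^q\le8\,\mathbb E\big[\mathbf 1_{\Omega_0}\|g(\zeta)\|_q^q\big]\le8M^q.$$
Letting $m\to\infty$ proves the claim.

*Step 2.* By thinness, there is $n_0\ge1$ with
$$\sum_{n>n_0}N(S,2^{-n})(3n^22^{-n})^r\le(R/3)^r.$$
Let $S'=\{x\in S\mid\|x-x_0\|\le2^{-n_0}\}$ and $S_{n_0}=\{x_0\}$. For $n>n_0$, take a minimal cover of $S$ by balls of radius $2^{-n}$, and let $S_n$ consist of the centres of the balls that meet $S'$. Each $y\in S_n$ has a point $\pi(y)\in S_{n-1}$ within distance $3\cdot2^{-n}$.

Let $(v_j)$ list $0$ and all vectors $n^2(y-\pi(y))$ with $y\in S_n$, $n>n_0$. Step 1 applies and yields $w$. Since $\sum_{n\ge2}n^{-2}<1$, telescoping shows that every $S_n$ lies in the convex hull of the points $x_0+v_j$. The closed convex set $\{g\le w\}$ therefore contains all $S_n$, and hence $S'$. □

### 3.2 A system with few multipliers

In this subsection $d\ge r$. We first show that order bounds fail beyond the dimension $r$.

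**Proposition 3.3** *Let $\kappa>r$ or $\kappa=d=r$. Let $Q\subset\mathbb R^d$ be a cube and $\varepsilon>0$. There are a Hilbert space $H$, an $\varepsilon$-Lipschitz map $\xi:\mathbb R^d\to H$ bounded by $\varepsilon$, an integer $n$ and a linear map $A:H\to\ell_q^n$ with $\|A\|\le\varepsilon$, such that*
$$\mathcal H^\kappa_\infty\big(\{s\in Q\mid A\xi(s)\le w\}\big)\le\varepsilon\quad\text{whenever }\|w\|_q\le1.\tag{3.1}$$

**Proof:** We fix $R>0$ and obtain the estimate in (3.1) for all $\|w\|_q\le R$. The three bounds on $\xi$ and $A$ will hold with a constant $c=c(d,q,Q)$ in place of $\varepsilon$. This suffices: take $R=(c/\varepsilon)^2$ and multiply $\xi$ and $A$ by $\varepsilon/c$. Denote the set in (3.1) by $S_w$.

(i) Suppose $\kappa>r$. For $0<\delta\le1$ and $v\in\delta\mathbb Z^d$, let $Q_v=\{s\mid|s-v|_\infty\le\delta/2\}$. Let $P$ be the finite set of those $v$ for which $Q_v$ meets $Q$. Put
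$$H=\ell_2(P),\qquad\xi_v(s)=(\delta-|s-v|_\infty)_+.$$
At most $2^d$ coordinates of $\xi(s)$ are nonzero, so $\xi$ is $2^d$-Lipschitz and bounded by $2^d$. Also $\xi_v\ge\delta/2$ on $Q_v$.

a. If $q\ge2$, let $A:\ell_2(P)\to\ell_q(P)$ be the identity. If $S_w$ meets $Q_v$, then $w_v\ge\delta/2$. So $S_w$ meets at most $(2R/\delta)^q$ of these cubes.

b. If $q<2$, let $m=\lfloor(24R/\delta)^2\rfloor+1$. On a finite probability space take independent variables $\zeta_v$, $v\in P$. Each equals $\sqrt m$ or $-\sqrt m$ with probability $1/(2m)$ each, and $0$ otherwise. They are orthonormal, so $Az=\sum_vz_v\zeta_v$ has norm at most $1$ as a map into $L^q$. The latter space is order isometric to some $\ell_q^n$.

Suppose $S_w$ contains points $s_v\in Q_v$ for all $v$ in a set $V$ of size $m$. For $v\in V$ consider the event
$$\zeta_v=\sqrt m,\qquad\zeta_{v'}=0\ \ (v'\in V\setminus\{v\}),\qquad\sum_{v'\notin V}\xi_{v'}(s_v)\zeta_{v'}\ge0.$$
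These $m$ events are disjoint. By independence and symmetry, each has probability at least
$$\frac1{2m}\Big(1-\frac1m\Big)^{m-1}\cdot\frac12\ge\frac1{12m}.$$
On each of them $w\ge A\xi(s_v)\ge\delta\sqrt m/2$. Hence $\|w\|_{L^q}\ge\|w\|_{L^1}\ge\delta\sqrt m/24>R$, a contradiction. So $S_w$ meets at most $(24R/\delta)^2$ cubes.

In both cases $\mathcal H^\kappa_\infty(S_w)\le(24R/\delta)^r(\sqrt d\,\delta)^\kappa$, which is at most $\varepsilon$ for small $\delta$.

(ii) Suppose $\kappa=d=r$. Then $d\ge2$ and $q\le d$. Let $H$ be the real Sobolev space $H^{d/2-1}(\mathbb R^d)$, where
$$\|z\|_{H^\sigma}^2=\int(1+|\omega|^2)^\sigma|\hat z(\omega)|^2\,d\omega.$$
For $0\le\sigma<d/2$, the space $H^\sigma$ embeds continuously in $L^{2d/(d-2\sigma)}$ (see [2]). So $H$ embeds in $L^d(\mathbb R^d)$, and $\|z\|_{L^q(Q)}\le c\|z\|_H$.

Let $\hat\psi$ be a positive multiple of $(1+|\omega|^2)^{-d/2}\mathbf 1_{\{|\omega|\le\rho\}}$, normalized by $\|\psi\|_{H^{d/2}}=1$. Then $\psi$ is real and continuous, and
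$$\psi(0)=(2\pi)^{-d/2}\Big(\int_{|\omega|\le\rho}(1+|\omega|^2)^{-d/2}d\omega\Big)^{1/2}\to\infty\quad(\rho\to\infty).$$
Given $M>0$, choose $\rho$ with $\psi(0)>M$ and put $\xi(s)=\psi(\cdot-s)$. This map into $H$ is bounded by $1$. It is $1$-Lipschitz because $|\exp(is\cdot\omega)-\exp(is'\cdot\omega)|\le|s-s'||\omega|$.

Divide $Q$ into cubes $Q_1,\dots,Q_n$ so small that $\psi(s'-s)\ge M$ whenever $s,s'$ lie in the same cube. Put
$$(Az)_i=|Q_i|^{1/q-1}\int_{Q_i}z.$$
Hölder's inequality gives $\|Az\|_q\le\|z\|_{L^q(Q)}\le c\|z\|_H$. If $S_w$ meets $Q_i$, then $w_i\ge M|Q_i|^{1/q}$. Such cubes have total volume at most $(R/M)^q$. Thus $\mathcal H^d_\infty(S_w)\le d^{d/2}(R/M)^q\le\varepsilon$ for large $M$. □

We now turn the lack of order bounds into a lack of multipliers. Each inequality is replaced by many scaled and slightly tilted copies. Relaxing all copies costs as much in $\ell_q$ as relaxing the original inequality. Typically at most $d$ copies are active, so a multiplier of bounded norm has almost no effect.

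**Proposition 3.4** *Let $d\ge r$. There are a Hilbert sum $Z=\bigoplus_{\nu\ge1}Z_\nu$, an operator $G\in\mathcal L(Z,\ell_q)$ and a map $\eta=(\eta_\nu):\mathbb R^d\to Z$ with the following properties.*

*(i) Each $\eta_\nu$ is $L_\nu$-Lipschitz, where $\sum_\nu L_\nu^2\le1/16$.*

*(ii) For $u\in\ell_q$, let $E_u$ be the set of all $s\in\mathbb R^d$ for which there exist $z\in Z$ and $0\le\mu\in\ell_{q'}$ with*
$$Gz\le u,\qquad\langle\mu,Gz-u\rangle=0,\qquad\|z_\nu-\eta_\nu(s)\|\le4\|(G^*\mu)_\nu\|\ \text{ for all }\nu.\tag{3.2}$$
*Then $\dim_HE_u\le r$ and $\mathcal H^d(E_u)=0$ for every $u$.*

**Proof:** *Step 1: construction.* For $k\ge1$ put $\beta_k=8^{-k}$. Let $\kappa_k=r+1/k$ if $d>r$, and $\kappa_k=d$ if $d=r$. Proposition 3.3 with $\kappa=\kappa_k$, $Q=[-k,k]^d$ and $\varepsilon=\beta_k$ gives $H_k,\xi_k,n_k,A_k$.

Choose an integer $M_k$, and then $\sigma_k>0$, such that
$$M_k^{1/q}\ge16dkn_k^2,\qquad n_k\sigma_k\le\beta_k,\qquad n_kM_k^{d+1}(2\rho_k)^{\kappa_k}\le\beta_k,\tag{3.3}$$
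where $\rho_k=4kn_k\sigma_k/\beta_k$. Take $\theta_{k1},\dots,\theta_{kM_k}\in\mathbb R^d$ of norm at most $\sigma_k$, any $d+1$ of which are affinely independent. A common small multiple of the vectors $(j,j^2,\dots,j^d)$ will do.

Set
$$Z_{2k-1}=H_k,\quad\eta_{2k-1}=\xi_k,\qquad Z_{2k}=\mathbb R^d,\quad\eta_{2k}(s)=\beta_ks.$$
Then $\eta(s)\in Z$, and (i) holds because $2\sum_k\beta_k^2=2/63$.

Write $a_k=z_{2k-1}$ and $b_k=z_{2k}$. Index the coordinates of $\ell_q$ by the triples $(k,i,j)$ with $i\le n_k$ and $j\le M_k$, and define
$$(Gz)_{kij}=M_k^{-1/q}\big((A_ka_k)_i+\theta_{kj}\cdot b_k\big).$$
The restriction of $G$ to $Z_{2k-1}$ has norm at most $\beta_k$. Its restriction to $Z_{2k}$ has norm at most $n_k\sigma_k\le\beta_k$. So $G$ is bounded.

*Step 2: exceptional sets.* Fix $u$. Let $V_k$ be the set of $b\in\mathbb R^d$ such that, for some $i$ and some $c\in\mathbb R$, the equation
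$$c+\theta_{kj}\cdot b=M_k^{1/q}u_{kij}$$
holds for $d+1$ different indices $j$. These indices and $i$ determine $(c,b)$, so $|V_k|\le n_kM_k^{d+1}$. Define $w_k\in\ell_q^{n_k}$ by
$$w_{ki}=\Big(\sum_j|u_{kij}|^q\Big)^{1/q}+\frac1{2n_k}.$$
As $u\in\ell_q$, we have $\|w_k\|_q\le1$ for large $k$.

Let $F_k$ be the union of $\{s\in[-k,k]^d\mid A_k\xi_k(s)\le w_k\}$ and the closed balls of radius $\rho_k$ about the points of $\beta_k^{-1}V_k$. By (3.1) and (3.3),
$$\mathcal H^{\kappa_k}_\infty(F_k)\le2\beta_k\quad\text{for all large }k.\tag{3.4}$$

*Step 3: every $s\in E_u$ lies in $F_k$ for all large $k$.* Take $z,\mu$ as in (3.2). Let $k$ be so large that $\|\mu\|_{q'}\le k$, $|b_k|\le1$ and $s\in[-k,k]^d$.

a. Suppose $b_k\in V_k$. By (3.2) with $\nu=2k$, we have $|b_k-\beta_ks|\le4kn_k\sigma_k$. Hence $|s-b_k/\beta_k|\le\rho_k$ and $s\in F_k$.

b. Suppose $b_k\notin V_k$. For each $i$, at most $d$ of the inequalities $(Gz)_{kij}\le u_{kij}$ are equalities. By complementarity, at most $d$ of the numbers $\mu_{kij}$ are nonzero. So
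$$m_i:=M_k^{-1/q}\sum_j\mu_{kij}\le dkM_k^{-1/q}\le\frac1{16n_k^2}.$$
Since $(G^*\mu)_{2k-1}=A_k^*m$ and $\|A_k\|\le1$, condition (3.2) gives
$$\|a_k-\xi_k(s)\|\le4\sum_im_i\le\frac1{4n_k}.$$
Now use $(Gz)_{kij}\le u_{kij}$ for an index $j$ minimizing $|u_{kij}|$. It yields
$$(A_ka_k)_i\le\Big(\sum_j|u_{kij}|^q\Big)^{1/q}+\sigma_k.$$
As $\sigma_k\le1/(4n_k)$, the last two estimates give $A_k\xi_k(s)\le w_k$. Again $s\in F_k$.

*Step 4: conclusion.* Let $\kappa>r$ or $\kappa=d=r$. Then $\kappa_k\le\kappa$ for large $k$. Nearly optimal covers in (3.4) consist of sets of diameter less than $1$, so $\mathcal H^\kappa_\infty(F_k)\to0$. By Step 3,
$$E_u\subseteq\bigcup_l\bigcap_{k\ge l}F_k.$$
Thus $\mathcal H^\kappa(E_u)=0$, which proves both claims in (ii). □

## 4 Gap functions for vector equilibrium problems

**Theorem 4.1** *Assume (A1)–(A3). Let $u^0$ be feasible, $\varepsilon>0$, and let $W\subseteq\Delta$ be $r$-thin. There is $u\ge u^0$ with $\|u-u^0\|_q<\varepsilon$ such that, for every $\lambda\in W$, inequality (2.1) holds at $x=x_u(\lambda)$ with a finitely supported $\mu\ge0$. In particular, $u$ can be chosen so that:*

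*(i) if $p-1<r$, both $\gamma_L^u$ and $\gamma_{FL}^u$ are gap functions for $(VEP_u)$;*

*(ii) if $p-1\ge r$, then $\dim_HW_u\ge r$.*

**Proof:** Take $y_0\in K_{u^0}$, and $b\in\ell_q$ with $b_i>u_i^0$ for all $i$ and $\|b-u^0\|_q<\varepsilon/2$. The sets
$$K^m=\{x\mid g_i(x)\le b_i\text{ for }i\le m\}$$
contain $y_0$ and decrease to $K_b$. By Proposition 2.2, the maps $x^m=x_{K^m}$ have a common Lipschitz constant $L$. Moreover, there are $m_1<m_2<\dots$ with $\sup_\Delta\|x^{m_k}-x_b\|\le2^{-k}$.

Let $S=\bigcup_kx^{m_k}(W)$. For $k>n$, the map $x^{m_k}$ is uniformly within $2^{1-n}$ of $x^{m_n}$. Therefore
$$N\big(S,(L+2)2^{-n}\big)\le n\,N(W,2^{-n}),$$
and $S$ is $r$-thin. Proposition 3.2 gives $w\in\ell_q$ with $g\le w$ on $S$. For $m=m_k$ put
$$u_i=b_i\quad(i\le m),\qquad u_i=\max\{b_i,w_i\}\quad(i>m).$$
If $k$ is large, then $\|u-b\|_q<\varepsilon/2$.

Let $\lambda\in W$ and $x=x^m(\lambda)$. Then $x\in K_u\subseteq K^m$, so $x=x_u(\lambda)$. The function $\lambda f(x,\cdot)$ has minimum $0$ on $K^m$. This set is defined by finitely many convex inequalities, all strict at $y_0$. The classical multiplier theorem gives (2.1) with $\mu$ supported in $\{1,\dots,m\}$.

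Assertions (i) and (ii) follow from Propositions 2.1 and 3.1. □

**Theorem 4.2** *Let $p-1\ge r$. There are a Hilbert space $X$, a Lipschitz map $F:X\to\mathcal L(X,Y)$ and $g\in\mathcal L(X,\ell_q)$ such that $f(x,y)=F(x)(y-x)$ satisfies (A1) and (A2), and for every feasible $u$:*

*(i) $x_u$ is a bi-Lipschitz map of $\Delta$ onto the solution set of $(VEP_u)$;*

*(ii) $\dim_HW_u\le r$ and $\mathcal H^{p-1}(W_u)=0$.*

*In particular, there is no feasible $u$ for which $\gamma_L^u$ or $\gamma_{FL}^u$ is a gap function.*

**Proof:** Choose a linear map $J:\mathbb R^d\to Y$ with $Y=J\mathbb R^d\oplus\mathbb Re$. Then $\lambda\mapsto J^*\lambda$ is an affine bijection of $\Delta$ onto a convex body in $\mathbb R^d$.

With $Z,G,\eta$ from Proposition 3.4, put $X=\mathbb R^d\oplus Z$ and $g(s,z)=Gz$. For $x=(s,z)$ and $y=(s',z')$ define
$$f(x,y)=\big(s\cdot(s'-s)+\langle z-\eta(s),z'-z\rangle\big)e-J(s'-s).$$
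This has the required form and satisfies (A1). Since $\eta$ is $\frac14$-Lipschitz,
$$f(x,y)+f(y,x)=-\big(\|x-y\|^2-\langle\eta(s)-\eta(s'),z-z'\rangle\big)e\le-\tfrac12\|x-y\|^2e.$$

Let $u$ be feasible and $P_u=\{z\mid Gz\le u\}$. Then $K_u=\mathbb R^d\times P_u$, and the variational characterization of the projection gives
$$x_u(\lambda)=\big(J^*\lambda,\ \operatorname{proj}_{P_u}\eta(J^*\lambda)\big).$$
This proves (i).

Let $\lambda\in W_u$ and $x_u(\lambda)=(s,z)$. Proposition 2.1 gives $\mu\ge0$ with $\langle\mu,Gz-u\rangle=0$. For $y=(s,z')$, inequality (2.1) becomes
$$\langle z-\eta(s)+G^*\mu,\ z'-z\rangle\ge0\quad\text{for all }z'\in Z.$$
Hence $z-\eta(s)=-G^*\mu$, and (3.2) holds. So $J^*W_u\subseteq E_u$, which proves (ii). □

Together, the two theorems give the threshold.

**Corollary 4.1** *Fix $Y$, $C$ and $q$. The following are equivalent.*

*(i) $p-1<\max\{q,2\}$.*

*(ii) For every problem satisfying (A1)–(A3), the right-hand sides at which $\gamma_L^u$ and $\gamma_{FL}^u$ are gap functions are dense among the feasible ones.*

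*(iii) For every such problem, there is at least one feasible $u$ at which $\gamma_L^u$ is a gap function.*

*Moreover, the minimum over all such problems of $\sup\{\dim_HW_u\mid u\text{ feasible}\}$ equals $\min\{p-1,\max\{q,2\}\}$.*

## 5 Stability and strong duality

Call $h:X\to Y$ *strongly convex* if $h-\alpha\|\cdot\|^2e$ is $C$-convex for some $\alpha>0$. Consider
$$(P_u)\qquad\operatorname{WInf}\{h(x)\mid x\in K_u\}$$
and its Lagrange dual from [1, Section 3],
$$(D_u)\qquad\operatorname{WSup}\mathcal V_u,\qquad\mathcal V_u=\bigcup_\Lambda\operatorname{WInf}\{h(y)-\Lambda(v+g(y)-u)\mid v\in D,\ y\in X\}.$$

Put $\Psi(v)=\operatorname{WInf}h(K_{u+v})$. The problem $(P_u)$ is *stable* if for each $c\in\Psi(0)$ there is $\Lambda$ with $-c\in\operatorname{WMax}\bigcup_v(\Lambda v-\Psi(v))$. By Tanino's theorem ([16], see [1, Theorem 2.1]), stability implies
$$\operatorname{WInf}(P_u)=\operatorname{WSup}\mathcal V_u=\operatorname{WMax}\mathcal V_u.\tag{5.1}$$

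If $h$ is strongly convex and Lipschitz on bounded sets, then
$$f(x,y)=h(y)-h(x)-\alpha\|y-x\|^2e\tag{5.2}$$
satisfies (A1) and (A2). The corresponding point $x_u(\lambda)$ is the minimizer of $\lambda h$ on $K_u$. By separation, these points are exactly the weakly efficient solutions of $(P_u)$.

**Theorem 5.1**

*(i) Let $p-1<r$. Let $h$ be strongly convex and Lipschitz on bounded sets, and let $g$ satisfy (A3). Arbitrarily close to each feasible $u^0$ there is $u\ge u^0$ for which $(P_u)$ is stable and (5.1) holds.*

*(ii) Let $p-1\ge r$. There are a Hilbert space $X$, a strongly convex $h$ that is Lipschitz on bounded sets, and $g\in\mathcal L(X,\ell_q)$ with the following property. For every feasible $u$, the map $x_u$ is bi-Lipschitz, and*
$$\{\lambda\in\Delta\mid h(x_u(\lambda))\in\mathcal V_u\}$$
*is an $\mathcal H^{p-1}$-null set of dimension at most $r$. In particular, (5.1) and stability fail for every feasible $u$.*

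**Proof:** (i) Apply Theorem 4.1 to (5.2) with $W=\Delta$. For the resulting $u$ and each $\lambda\in\Delta$, there is $\mu\ge0$ with
$$\lambda h(y)+\langle\mu,g(y)-u\rangle\ge\lambda h(x_u(\lambda))\quad\text{for all }y\in X.$$
The functions $\lambda h$ are bounded below, so no $\Psi(v)$ contains $-\infty$. As $K_u\ne\varnothing$, we have $\Psi(0)\subseteq Y$.

Let $c\in\Psi(0)$. Separating $h(K_u)+C$ from $c-\operatorname{int}C$ gives $\lambda\in\Delta$ with $\lambda c\le\lambda h(x_u(\lambda))$. With the corresponding $\mu$, we obtain $\lambda h\ge\lambda c-\langle\mu,v\rangle$ on $K_{u+v}$.

Every finite $c'\in\Psi(v)$ lies in the closure of $h(K_{u+v})+C$. So for $\Lambda=-\langle\mu,\cdot\rangle e$ we get $\lambda(\Lambda v-c')\le-\lambda c$. This proves stability.

(ii) Keep $X,g,J$ and $P_u$ from the proof of Theorem 4.2. We first regularize the functions $\frac12\|a-\eta_\nu(s)\|^2$ in the manner of [11]. For $a\in Z_\nu$ put
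$$\chi_\nu(s,a)=\sup_{t\in\mathbb R^d}\Big\{\tfrac12\|a-\eta_\nu(t)\|^2-L_\nu^2|s-t|^2\Big\},$$
$$\phi_\nu(s,a)=\inf_{t\in\mathbb R^d}\Big\{\chi_\nu(t,a)+2L_\nu^2|s-t|^2\Big\}.$$
The Lipschitz bound on $\eta_\nu$ and the inequality $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$ give
$$\tfrac12\|a-\eta_\nu(s)\|^2\le\chi_\nu(s,a)\le\|a-\eta_\nu(s)\|^2,$$
and then
$$\tfrac14\|a-\eta_\nu(s)\|^2\le\phi_\nu(s,a)\le\|a-\eta_\nu(s)\|^2.\tag{5.3}$$

The function $\tilde\chi_\nu(s,a)=\chi_\nu(s,a)-\frac12\|a\|^2+L_\nu^2|s|^2$ is a supremum of affine functions. Hence
$$\phi_\nu(s,a)-\tfrac12\|a\|^2+2L_\nu^2|s|^2=\inf_t\big\{\tilde\chi_\nu(t,a)+L_\nu^2|t-2s|^2\big\}$$
is jointly convex. Also, $\phi_\nu(s,a)-2L_\nu^2|s|^2$ is concave in $s$, being an infimum of affine functions of $s$.

Define
$$\Phi(s,z)=\tfrac12|s|^2+\sum_\nu\phi_\nu(s,z_\nu),\qquad h(s,z)=\Phi(s,z)e-Js.$$
By (5.3), the series converges and $\Phi$ is bounded on bounded sets. Since $2\sum_\nu L_\nu^2\le1/8$, the function $\Phi-\frac38\|\cdot\|^2$ is convex, and $\Phi(s,z)-\frac58|s|^2$ is concave in $s$. Thus $h$ is strongly convex and Lipschitz on bounded sets.

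Fix a feasible $u$ and put $\Gamma(s)=\inf_{z\in P_u}\Phi(s,z)$. Both $\Gamma$ and $\frac58|\cdot|^2-\Gamma$ are finite and convex, so $\Gamma$ has a Lipschitz gradient. If $x_u(\lambda)=(s,z)$, then $s$ minimizes $\Gamma(s)-J^*\lambda\cdot s$, that is,
$$J^*\lambda=\nabla\Gamma(s).\tag{5.4}$$
Together with Proposition 2.2(ii), this shows that $x_u$ is bi-Lipschitz.

Now suppose $x=x_u(\lambda)=(s,z)$ and $h(x)\in\mathcal V_u$. Then $0\in\gamma_L^u(x)$ for the bifunction $h(y)-h(x)$, which satisfies (A1). By Proposition 2.1 there is $\mu\ge0$ with $\langle\mu,Gz-u\rangle=0$ such that $z$ minimizes $\Phi(s,\cdot)+\langle G^*\mu,\cdot\rangle$ on $Z$. Replacing the single component $z_\nu$ by $\eta_\nu(s)$ and using (5.3), we find
$$\tfrac14\|z_\nu-\eta_\nu(s)\|^2\le\phi_\nu(s,z_\nu)\le\big\langle(G^*\mu)_\nu,\ \eta_\nu(s)-z_\nu\big\rangle.$$
So (3.2) holds and $s\in E_u$. By (5.4), $J^*\lambda\in\nabla\Gamma(E_u)$. This Lipschitz image of $E_u$ is $\mathcal H^d$-null and has dimension at most $r$.

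Finally, $h(x_u(\lambda))\in\operatorname{WInf}(P_u)$ for all $\lambda$, whereas $\operatorname{WMax}\mathcal V_u\subseteq\mathcal V_u$. Hence (5.1) fails. □

**Remark 5.1** In the example of Theorem 5.1(ii), every regularity condition that implies (5.1) fails at every feasible right-hand side. Yet whenever all coordinates of $u$ are positive, the origin satisfies each constraint strictly.

**Remark 5.2** The positive results use a Hilbert space, finitely many objectives, and strong monotonicity or strong convexity. None of these is assumed in [1]. The operator $F$ in Theorem 4.2 is Lipschitz but not affine, and we do not know whether the threshold is the same for affine operators.
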